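# Basin volumes of low-lying minima in the spin glass model of very deep networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the spherical spin glass model of a network with $H$ layers and $\Lambda\to\infty$ distinct weights, lower minima have larger Hessian determinants. This has been taken to mean that they have smaller basins. We study the basins of gradient flow directly and find the opposite trend for large $H$. Consider a typical minimum with loss $-u$ per weight, where $u$ exceeds a large absolute constant. The starting points that it captures within a fixed polynomial time fill a fraction $[(2\log u+O(\log\log u))/H]^{\Lambda/2}$ of the sphere, whereas the Hessian suggests a volume proportional to $(uH)^{-\Lambda/2}$. With no limit on time, we determine the radius of the largest cap about the minimum inside its basin, and show that the global minimum has an exponentially larger basin than almost all other minima. For every $H\ge3$, we also show that nearly all the volume of every basin lies at loss close to zero.

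---

The chance that gradient descent from a random start returns a given minimum is the volume of that minimum's basin of attraction. In high dimensions this volume is expensive to measure [1], and it is often replaced by a harmonic estimate built from the Hessian. In atomic clusters, lower minima tend to have larger basins, which helps optimisation [2].

Becker, Zhang and Lee [3] computed the harmonic estimate in the spin glass model of deep networks [4]. They found that lower minima are narrower, and contrasted this energy–entropy competition with the behaviour of clusters. They proposed searching for architectures in which the trend is reversed. This raises a question about the model itself: does the competition survive when the Hessian is replaced by the basin volume it stands for?

Much is known about the minima of this model. Their number is known rigorously [5,6], and the critical points around them have been counted with replicas [7]. Rigorous results also describe the loss reached by Langevin dynamics in dimension-free times [8] and by Lipschitz algorithms [9]. The closest earlier studies of basins are those of Barrat and Franz [10] and Chandra and Ioffe [11], who integrated mean-field dynamical equations numerically for $H=3$. Chandra and Ioffe concluded that basins grow as the energy falls. They estimated the volume from the distance at which a typical perturbation stops returning, which leaves out exponentially rare directions that could carry most of the volume. Basin geometry is understood rigorously for oscillators on a ring [12], but we know of no rigorous asymptotics for basin volumes in the spin glass.

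In this Letter we obtain such asymptotics for low-lying minima at large $H$. We first show, for all $H\ge3$, that the region described by the Hessian is a negligible part of every basin. We then find the largest cap about a low-lying minimum that its basin contains. Finally, we prove that in polynomial time the rare directions change nothing at leading order.

Let $\mathbb S$ be the unit sphere in $\mathbb R^\Lambda$ and $\mathrm{vol}$ its uniform probability measure. Up to a constant factor, the loss per weight in [3] is
$$
f(x)=\frac{\mathcal H_\Lambda(\sqrt\Lambda\,x)}{\Lambda}=\Lambda^{-1/2}\langle Z,x^{\otimes H}\rangle ,
$$
where $Z\in(\mathbb R^\Lambda)^{\otimes H}$ has independent standard normal entries. We fix $H\ge3$ and let $\Lambda\to\infty$. *High probability* means probability tending to one. *Overwhelming probability* means at least $1-e^{-\gamma\Lambda}$ for large $\Lambda$, with $\gamma>0$ independent of $\Lambda$. The constants $c,C$ are absolute unless they carry a subscript.

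Write $\varphi_t$ for the flow $\dot x=-\nabla f(x)$ on $\mathbb S$, and define caps
$$
K(w,L)=\{x\in\mathbb S:\ x\cdot w\ge\sqrt{1-L/H}\},\qquad \mathrm{vol}\,K(w,L)=(L/H)^{\Lambda/2}e^{o(\Lambda)} .
$$
The basin of a minimum $w$ and the set it captures at time $T$ are
$$
B(w)=\{x:\varphi_t(x)\to w\},\qquad B_T(w)=\{x:\varphi_T(x)\in K(w,1)\}.
$$
We measure a set by its volume radius $R(B)=\mathrm{vol}(B)^{1/\Lambda}$.

We use the following results of [5,6]. Let $\mathcal N(u)$ count the critical points with $f\le-u$, and put $E_\infty=2\sqrt{(H-1)/H}$. For $u\ge E_\infty$, $\Lambda^{-1}\log\mathbb E\mathcal N(u)$ tends to
$$
\Sigma(u)=\frac{1+\log(H-1)-u^2}{2}+\int_{-2}^2\log\Big(u\sqrt{\tfrac H{H-1}}-s\Big)\frac{\sqrt{4-s^2}}{2\pi}\,ds .
$$
This function decreases from $\Sigma(E_\infty)=\frac12\log(H-1)-1+\frac2H$ and has a unique zero $E_0$. In probability, $\min f\to-E_0$, and $\mathcal N(u)/\mathbb E\mathcal N(u)\to1$ for $E_\infty<u<E_0$. The formula gives $E_0^2\sim\log H$ as $H\to\infty$.

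*Loss inside a basin*: Our first result holds for all basins at once, however small they are.

**Theorem 1.** *Let $H\ge3$. With overwhelming probability, for every minimum $w$ and every $s\ge0$,*
$$
\mathrm{vol}\{x\in B(w):|f(x)|\ge s\}\le C_He^{-c_H\Lambda s^2}\,\mathrm{vol}\,B(w).
$$

*Proof*: By homogeneity, the spherical Laplacian of $f$ is $\Delta f=-\lambda f+g$, where $\lambda=H(H+\Lambda-2)$ and $g$ is the Euclidean Laplacian. Each partial trace of $Z$ is $\sqrt\Lambda$ times a standard Gaussian tensor. By a net argument, a standard Gaussian tensor of order at most $H$ has injective norm at most $C_H\sqrt\Lambda$ with overwhelming probability. Hence $|\nabla f|\le C_H$ and $|g|\le C_H\sqrt\Lambda$ on $\mathbb S$.

For real $a$, the vector field $e^{af}\nabla f$ has the same orbits as $\nabla f$, so its flow maps $B=B(w)$ onto itself. Differentiating the volume of the image gives
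$$
0=\int_B\operatorname{div}(e^{af}\nabla f)=\int_Be^{af}\big(a|\nabla f|^2+g-\lambda f\big).
$$
Let $\psi(a)$ be the logarithm of the average of $e^{af}$ over $B$. The identity shows that $|\psi'(a)|\le C_H(|a|+\sqrt\Lambda)/\Lambda$. Thus $\psi(a)\le C_H(1+a^2/\Lambda)$, and Chernoff's bound finishes the proof. ∎

The vanishing of flux out of a basin is also the mechanism behind the equal-area basins of [13]. Here it shows that a random point in the basin of the global minimum has loss $O(\Lambda^{-1/2})$, just like a random point of the sphere. There is therefore no reason for the curvature at the bottom to determine the volume.

*Typical minima*: Fix $u_0\in(E_\infty,E_0)$. We say that a property holds for *typical minima below $-u_0$* if both of the following are true.

- For each fixed $v\in[u_0,E_0)$, with high probability it holds at all but an exponentially small fraction of the critical points with $f\le-v$.
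- With high probability it holds at every global minimum.

Let $\mathbb P_u$ be the law of $Z$ conditioned on $f(w)=-u$ and $\nabla f(w)=0$, for a given $w\in\mathbb S$. Under $\mathbb P_u$ the Hessian at $w$ is
$$
\operatorname{Hess}=Hu\,I+\sqrt{H(H-1)}\,\mathsf M,\tag{1}
$$
where $\mathsf M$ is a GOE matrix of size $\Lambda-1$ with off-diagonal variance $1/\Lambda$ [5].

**Lemma 1.** *Suppose that a rotation-invariant property of $(Z,w)$ has overwhelming $\mathbb P_u$-probability, uniformly for $u\in[u_0,E_0+1]$. Then it holds for typical minima below $-u_0$.*

*Proof*: Put $\delta=H(u_0-E_\infty)/2$ and $F=\operatorname{tr}\log\max(|\operatorname{Hess}|,\delta)$. Then $|\det\operatorname{Hess}|\le e^F$, with equality with overwhelming probability. As a function of the underlying standard Gaussians, $F$ has a Lipschitz constant bounded in $\Lambda$. Gaussian concentration therefore bounds $\mathbb E_u(\det\operatorname{Hess})^2/(\mathbb E_u|\det\operatorname{Hess}|)^2$ uniformly in $u$ and $\Lambda$.

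By the Kac–Rice formula and Cauchy–Schwarz, the expected number of critical points with $-f\in[v,E_0+1]$ at which the property fails is $O(e^{-\gamma\Lambda/2})\,\mathbb E\mathcal N(v)$. Markov's inequality and the cited results give the first assertion. For the second, take $v$ so close to $E_0$ that $\Sigma(v)<\gamma/2$. ∎

In particular, by (1), these typical critical points are indeed minima. The harmonic estimate of basin volume is proportional to $(\det\operatorname{Hess})^{-1/2}$, which corresponds to the radius $R_{\rm harm}=(\det\operatorname{Hess})^{-1/(2\Lambda-2)}$. For $u_0>3$, a typical minimum with loss $-u$ has
$$
\frac1{u+3}\le HR_{\rm harm}^2\le\frac1{u-3}.\tag{2}
$$
This is the competition found in [3].

From now on $u_0$ is a sufficiently large absolute constant, and $H$ is large enough that $E_0>u_0$. Since $u\le E_0+1\le C\sqrt{\log H}$, we may assume that $(2\log u)^2\le H$.

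*Radius of basins*: The largest cap about a minimum inside its basin behaves quite differently from (2).

**Theorem 2.** *Let $E_0(H)>u_0$. For typical minima $w$ below $-u_0$, with $u=-f(w)$:*

*(a) $K(w,2\log u)\subset B_1(w)$, and the sets $B_T(w)$ increase to $B(w)$ as $T\to\infty$.*

*(b) There is another local minimum within angle $(\sqrt{2\log u}+C)/\sqrt H$ of $w$.*

*Hence the largest cap centred at $w$ and contained in $B(w)$ has angular radius $(\sqrt{2\log u}+O(1))/\sqrt H$.*

*Proof*: We check both parts under $\mathbb P_u$ and apply Lemma 1. Write $x=w\cos\theta+v\sin\theta$, with $v\perp w$ a unit vector and $0\le\theta<\pi/2$, and put $L=H\sin^2\theta$. As in [14], expand
$$
f(x)=\sum_{k=0}^H\sqrt{b_k}\,f_k(v),\qquad b_k=\binom Hk\sin^{2k}\theta\,\cos^{2(H-k)}\theta .
$$
The $f_k$ are independent centred Gaussian fields with covariance $(v\cdot v')^k/\Lambda$. The conditioning sets $f_0=-u$ and $f_1=0$ and leaves the others unchanged.

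(a) Dudley's entropy bound gives $\mathbb E\sup|f_k|\le C\sqrt{\log k}$ for $k\ge2$. So with overwhelming probability $\sup|f_k|\le Ck^{1/8}$ for all $2\le k\le H$. Differentiating the expansion gives
$$
\sin\theta\cos\theta\;\partial_\theta f=uL(1-L/H)^{H/2}+\sum_{k\ge2}\sqrt{b_k}\,(k-L)f_k(v).\tag{3}
$$

For $L\le1$, the sum is at most $CL$ in absolute value, because $b_k\le L^k/k!$. For $L\ge1$, put $\omega_k=1+(k-L)^2/L$. The $b_k$ form a binomial law with mean $L$, whose central moment of order $2m$ is at most $C_mL^m$. By Cauchy–Schwarz, the absolute value of the sum is at most
$$
C\Big(\sum_k\omega_k^{-1}\Big)^{1/2}\Big(\sum_kb_k\,\omega_k(k-L)^2k^{1/4}\Big)^{1/2}\le CL^{1/4}L^{5/8}=CL^{7/8}.
$$

For $L\le2\log u$, the first term of (3) is at least $\frac12uLe^{-L/2}$, since $L^2\le H$. This is at least $\frac12\sqrt u\,L$ when $L\le\log u$, and at least $L/2$ when $\log u\le L\le2\log u$. For large $u_0$, (3) is therefore at least $L/4$ throughout $K(w,2\log u)$.

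Along the flow in this cap,
$$
\dot L=-2H\sin\theta\cos\theta\,\partial_\theta f\le-HL/2 .
$$
Every trajectory in the cap thus enters $K(w,1)$ by time $1$, stays there, and converges to $w$. This proves (a).

(b) We first find a trap in the unconditioned field. Use the distance $d(y,z)=\sqrt H|y-z|$. For $d^2\le2H$, the correlation of $f(y)$ and $f(z)$ is at most $e^{-d^2/2}$.

Let $U\subset\mathbb S$ be a fixed $d$-ball of radius $r$, where $r$ is a large absolute constant and $H\ge4r^2$. By comparing volumes, $U$ contains $(cr)^\Lambda$ points at mutual distances at least $4$, and is covered by $(Cr)^\Lambda$ unit balls. The Sudakov–Fernique inequality and concentration give, with overwhelming probability,
$$
\min_Uf\le-0.99\sqrt{2\log(cr)} .
$$

Now consider $\frac12(f(y)+f(z))$ for $y\in U$ and $d(y,z)=1$. Its variance is at most $(1+e^{-1/2})/(2\Lambda)<0.81/\Lambda$. When $y$ ranges over one unit ball, its expected minimum is at least $-2$, by comparison with a linear field. The Borell–TIS inequality and a union bound give, with overwhelming probability and for all such pairs,
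$$
\tfrac12(f(y)+f(z))\ge-2-0.9\sqrt{2\log(Cr)+1}.
$$
For large $r$, the minimiser $y$ of $f$ on $U$ therefore satisfies $f(z)>f(y)+8$ whenever $d(y,z)=1$.

Place $U$ so that its unit neighbourhood lies outside $K(w,2\log u)$, but within angle $(\sqrt{2\log u}+C)/\sqrt H$ of $w$. The field $f-(f_0+u)\sqrt{b_0}-\sqrt{b_1}f_1$ has law $\mathbb P_u$. On this neighbourhood $\sqrt{b_0}\le1/u$, and with overwhelming probability $|f_0|\le1$ and $\sup|f_1|\le2$. So the two fields differ there by at most $4$. The conditioned field is then smaller at $y$ than anywhere on the boundary of the unit ball about $y$, and it has a local minimum inside. ∎

This already reverses the harmonic ordering, with no restriction on time.

**Corollary.** *For large fixed $H$, with high probability a global minimum $w_*$ satisfies*
$$
HR(B(w_*))^2\ge\log\log H-1,
$$
*while all but an exponentially small fraction of all minima satisfy $HR(B(w))^2\le e^2$.*

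*Proof*: The first claim follows from Theorem 2(a), since $2\log E_0-\log\log H\to0$ as $H\to\infty$. Basins are disjoint, so at most $(H/e^2)^{\Lambda/2}$ minima violate the second. There are at least $e^{\Lambda(\Sigma(E_\infty)-o(1))}$ minima, and $\Sigma(E_\infty)>\frac12\log H-1$. ∎

*Volume of basins*: A basin could be far larger than its inscribed cap, because it may have thin arms that extend across the sphere. Our main result limits what such arms can collect in polynomial time.

**Theorem 3.** *Let $E_0(H)>u_0$ and fix an integer $j\ge1$. For typical minima $w$ below $-u_0$, with $u=-f(w)$, and for all $1\le T\le\Lambda^j$,*
$$
2\log u-o(1)\ \le\ H\,R(B_T(w))^2\ \le\ 2\log u+Cj\log(j+\log u).\tag{4}
$$

The lower bound is Theorem 2(a). For the upper bound we regard the flow as a procedure that makes polynomially many linear measurements of $Z$. We show that these are informative about only a small set of points, and that the flow has little chance of being steered to a point before it has information about it. Truncated or stopped likelihood ratios are used in a related way for spiked matrices and tensors in [15,16].

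For $g\perp w$, let
$$
t_g=H^{-1/2}\sum_{l=1}^Hw^{\otimes(l-1)}\otimes g\otimes w^{\otimes(H-l)} .
$$
Let $W_w$ be the $\Lambda$-dimensional space spanned by $w^{\otimes H}$ and the $t_g$, and let $\Pi$ denote orthogonal projection. Then $\mathbb P_u$ is the law of $Z$ given
$$
\Pi_{W_w}Z=y,\qquad y=-u\sqrt\Lambda\,w^{\otimes H}.
$$
For an integer $J\ge1$, put
$$
k=4J+2,\qquad\eta(L)=200L^{k+1}e^{-L}.
$$

**Lemma 2.** *Fix $L>1$. Uniformly over subspaces $\mathcal S\subset(\mathbb R^\Lambda)^{\otimes H}$ of dimension at most $\Lambda^J$, the set*
$$
A=\{w\in\mathbb S:\ \|\Pi_{\mathcal S}\Pi_{W_w}\|^2>\eta(L)\}
$$
*has volume at most $(L/H)^{\Lambda/2}e^{o(\Lambda)}$.*

*Proof*: We may assume $L<H$, and we write $\eta=\eta(L)$. Given a subspace $V\subset\mathbb R^\Lambda$, put $w'=\Pi_{V^\perp}w$, and call $w$ *far from $V$* if $|w'|^2>L/H$. We claim that for large $\Lambda$, if $w_1,\dots,w_n\in A$ are far from $V$ and
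$$
|w_a'\cdot w_b'|\le\Lambda^{-1/4}\quad(a\ne b),\tag{5}
$$
then $n\le8\Lambda^J/\eta$.

Split the tensor space into the $2^H$ products of copies of $V$ and $V^\perp$. Let $Q$ project onto the sum of those with more than $k$ factors $V^\perp$. With $D=\Pi_V+L^{-1}\Pi_{V^\perp}$, we have $I-Q\preceq L^kD^{\otimes H}$.

Let $w$ be far from $V$ and put $q=w\cdot Dw$. Then $1-q=(1-1/L)|w'|^2\ge(L-1)/H$. For a unit vector $g\perp w$ we have $(g\cdot Dw)^2\le1-q$. Both $\langle w^{\otimes H},D^{\otimes H}w^{\otimes H}\rangle=q^H$ and $\langle t_g,D^{\otimes H}t_g\rangle$ are therefore at most
$$
q^{H-1}+(H-1)(1-q)q^{H-2}\le L\Big(1-\frac{L-1}H\Big)^{H-2}\le Le^{3-L}.
$$
Here we used that the left side increases with $q$. Every unit vector $z\in W_w$ lies in the span of one orthonormal pair $w^{\otimes H},t_g$. Bounding $D^{\otimes H}$ on that plane by its trace gives
$$
|(I-Q)z|^2\le2e^3L^{k+1}e^{-L}\le\eta/4 .
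$$

Choose unit vectors $z_a\in W_{w_a}$ with $|\Pi_{\mathcal S}z_a|^2>\eta$. Then $|\Pi_{\mathcal S}Qz_a|^2\ge\eta/4$. Each $z_a$ is a combination of $H+1$ product tensors, each with at most one factor different from $w_a$. So every term in the expansion of $\langle Qz_a,Qz_b\rangle$ contains at least $k-1$ factors $w_a'\cdot w_b'$, and
$$
|\langle Qz_a,Qz_b\rangle|\le C_H\Lambda^{-J-1/4}\quad(a\ne b).
$$
The sum $\sum_a|\Pi_{\mathcal S}Qz_a|^2$ is at most $\dim\mathcal S$ times the norm of this Gram matrix. Hence
$$
n\eta/4\le\Lambda^J\big(1+nC_H\Lambda^{-J-1/4}\big),
$$
which proves the claim.

We now argue as in the sunflower lemma of Erdős and Rado [17]. Build a tree of subspaces with root $\{0\}$. At a node $V$, choose a maximal family of points of $A$ that are far from $V$ and satisfy (5). The children of $V$ are the spaces $V+\mathbb Rw_a$.

If $w\in A$ is far from $V$, maximality gives an index $a$ with $|w'\cdot w_a'|>\Lambda^{-1/4}$. For $w$ in the family itself, this holds because $L/H>\Lambda^{-1/4}$. Passing to that child lowers the squared distance to $w$ by more than $\Lambda^{-1/2}$. So every $w\in A$ is within distance $\sqrt{L/H}$ of a node in the first $\sqrt\Lambda$ generations.

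There are at most $(1+8\Lambda^J/\eta)^{\sqrt\Lambda}=e^{o(\Lambda)}$ such nodes, each of dimension at most $\sqrt\Lambda$. The squared distance from a uniform point to a nonzero $V$ has the beta law with parameters $(\Lambda-\dim V)/2$ and $(\dim V)/2$. Each of these neighbourhoods therefore has volume at most $(L/H)^{\Lambda/2}e^{o(\Lambda)}$. ∎

A *procedure* starts from a random seed independent of $Z$ and $w$. It observes numbers $\xi_n=\langle Z,a_n\rangle$, where each tensor $a_n$ depends on the seed and the earlier observations. It then outputs a point $\hat x\in\mathbb S$.

**Lemma 3.** *Let $u\in[u_0,E_0+1]$, and fix $L\ge2(k+1)$ with $\eta(L)u^2\le1/L$. Let $w$ be uniform on $\mathbb S$ and, given $w$, let $Z$ have law $\mathbb P_u$. Uniformly over such $u$ and over procedures with fewer than $\Lambda^J$ observations,*
$$
\frac1\Lambda\log\mathbb P_u\big(\hat x\in K(w,2)\big)\le\frac12\log\frac{L+4}H+\frac5L+o(1).
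$$

*Proof*: We may assume $L<H$, so that $J<H$. Add an observation of $\langle Z,\hat x^{\otimes H}\rangle$. By Gram–Schmidt and padding, we may assume that $a_1,\dots,a_M$ are orthonormal, with $M=\Lambda^J$.

Let $\mathcal F_n$ be generated by $w$, the seed and $\xi_1,\dots,\xi_n$. Let $\Pi_n$ project onto the span of $a_1,\dots,a_n$, and put $\kappa_n=\|\Pi_n\Pi_{W_w}\|^2$. This sequence is nondecreasing, and $\kappa_n$ is $\mathcal F_{n-1}$-measurable.

Set $\eta_i=\eta(L+2i)$. Since $L\ge2(k+1)$, these decrease and satisfy $\eta_i\le\eta_0e^{-i}$. Let $\tau_i$ be the first $n$ with $\kappa_n>\eta_i$, or $M+1$ if there is none, and let $\mathcal A_i=\{\tau_i\le M\}$. If $\hat x\in K(w,2)$, then
$$
\kappa_M\ge(\hat x\cdot w)^{2H}\ge(1-2/H)^H\ge1/27>\eta_0 .
$$
So it suffices to bound $\mathbb P_u(\mathcal A_0)$.

Let $\mathbb P$ be the law under which $Z$ is standard Gaussian and independent of $w$. Under $\mathbb P$ the $\xi_n$ are independent standard normals and the measured subspace is independent of $w$. Lemma 2 gives, for each fixed $i$,
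$$
\mathbb P(\mathcal A_i)\le\big((L+2i)/H\big)^{\Lambda/2}e^{o(\Lambda)}.\tag{6}
$$

We next compare the two laws. Under $\mathbb P$ and given $\mathcal F_n$, the vector $\Pi_{W_w}Z$ is Gaussian on $W_w$. Its mean is $\mu=\Pi_{W_w}\Pi_nZ$ and its covariance is $I-\Gamma$, where $\Gamma=\Pi_{W_w}\Pi_n\Pi_{W_w}$ has norm $\kappa_n$. On $\{\kappa_n\le\eta_0\}$, Bayes' formula gives
$$
\frac{d\mathbb P_u}{d\mathbb P}\Big|_{\mathcal F_n}=\frac{\exp\big(\frac12|y|^2-\frac12\langle y-\mu,(I-\Gamma)^{-1}(y-\mu)\rangle\big)}{\det(I-\Gamma)^{1/2}}\le(1-\eta_0)^{-\Lambda/2}e^{\langle y,\mu\rangle}.
$$
This holds for our particular $y$, and not just for almost every value. Indeed, a given record fixes $a_1,\dots,a_n$, and its density under either law is the nondegenerate Gaussian density for those fixed tensors.

Now $\langle y,\mu\rangle=\sum_{l\le n}\langle y,a_l\rangle\xi_l$. The event $\{\tau_0=n\}$ belongs to $\mathcal F_{n-1}$ and implies $\kappa_{n-1}\le\eta_0$. Summing over $n$ gives
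$$
\mathbb P_u(\mathcal A_0)\le(1-\eta_0)^{-\Lambda/2}\,\mathbb E\Big[1_{\mathcal A_0}\exp\sum_{l<\tau_0}\langle y,a_l\rangle\xi_l\Big].\tag{7}
$$

A single use of Hölder's inequality here would lose a factor depending on $H$, so we split the sum by scale. Fix an integer $m$, and redefine $\tau_{m+1}=1$, so that $\mathcal A_{m+1}$ is the whole space. For $0\le i\le m$, let
$$
X_i=\sum_{\tau_{i+1}\le l<\tau_i}\langle y,a_l\rangle\xi_l .
$$
The coefficients in this sum are predictable. Their squares add up to at most $|\Pi_{\tau_i-1}y|^2\le\eta_iu^2\Lambda$. Since $\{\tau_{i+1}=n\}\in\mathcal F_{n-1}$, the exponential martingale started at that time gives, for any $\alpha>0$,
$$
\mathbb E\big[1_{\mathcal A_{i+1}}e^{X_i/\alpha}\big]\le\mathbb P(\mathcal A_{i+1})\exp\Big(\frac{\eta_iu^2\Lambda}{2\alpha^2}\Big).
$$

Take weights $\alpha_i=2^{-i-1}$ for $i<m$ and $\alpha_m=2^{-m}$, which sum to one. Since $\mathcal A_0\subset\mathcal A_{i+1}$, Hölder's inequality bounds the expectation in (7) by
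$$
\prod_{i=0}^m\mathbb P(\mathcal A_{i+1})^{\alpha_i}\exp\Big(\frac{\eta_iu^2\Lambda}{2\alpha_i}\Big).
$$
We have $\sum_i\eta_i/(2\alpha_i)\le\eta_0\sum_i(2/e)^i\le4\eta_0$. Together with (6), this yields
$$
\frac1\Lambda\log\mathbb P_u(\mathcal A_0)\le\frac12\sum_{i<m}2^{-i-1}\log\frac{L+2i+2}H+4\eta_0u^2+\eta_0+o(1).
$$
Let $\Lambda\to\infty$ and then $m\to\infty$. By concavity of the logarithm, the full series is at most $\log((L+4)/H)$. The two terms after it add up to at most $5/L$. ∎

*Proof of Theorem 3*: By Theorem 2(a), only the upper bound at $T=\Lambda^j$ remains. We first express the flow as a procedure whose seed is the uniform starting point $x$.

Let $G$ be the Euclidean gradient of $f$. The flow solves $\dot x=-G(x)+(x\cdot G(x))x$, whose right side extends to a polynomial map of $\mathbb C^\Lambda$. With overwhelming $\mathbb P_u$-probability, $Z$ has injective norm at most $C_H\sqrt\Lambda$, because the conditioning changes it by a tensor of norm at most $(u+2)\sqrt\Lambda$. On this event $\mathcal G$, the map and its derivative are bounded on the complex ball of radius $3$ by a constant $b=b_H\ge1$. A solution starting at norm at most $2$ is then holomorphic and bounded by $3$ for $|t|<1/b$.

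Divide $[0,T]$ into $n=\lceil2bT\rceil$ equal steps, and advance through each by the Taylor polynomial of degree $m=n+\Lambda$. By Cauchy's estimate, each step introduces an error of at most $3\cdot2^{-m}$. By Grönwall's inequality, it at most doubles the earlier error. The final error is thus at most $3\cdot2^{-\Lambda}$.

Each new Taylor coefficient requires one more coefficient of $G(x(t))$. Given the earlier ones, that coefficient consists of $\Lambda$ linear functionals of $Z$. In total there are $nm\Lambda=O(\Lambda^{2j+1})$ observations. Let $\hat x$ be the normalised endpoint. On $\mathcal G$, and for large $\Lambda$, $x\in B_T(w)$ implies $\hat x\in K(w,2)$.

Take $J=2j+2$, so that $k=8j+10$. The hypotheses of Lemma 3 become $L\ge2(k+1)$ and
$$
L-(k+2)\log L\ge2\log u+\log200 .
$$
They hold for $L=\lceil2\log u+Cj\log(j+\log u)\rceil$ with $C$ large. This $L$ takes finitely many values as $u$ varies, so all error terms are uniform in $u$. Lemma 3 and rotation invariance give
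$$
\mathbb E_u\big[1_{\mathcal G}\,\mathrm{vol}\,B_T(w)\big]\le\Big(\frac{(L+4)e^{10/L}}H\Big)^{\Lambda/2}e^{o(\Lambda)} .
$$
By Markov's inequality, with overwhelming probability
$$
HR(B_T(w))^2\le(L+4)e^{12/L}\le L+C .
$$
Lemma 1 completes the proof. ∎

The time restriction covers the usual numerical definition of a basin. Since $\frac{d}{dt}f=-|\nabla f|^2$, a flow stopped when $|\nabla f|\le\Lambda^{-i}$ stops by time $O(\Lambda^{2i})$. By (3), it cannot stop in $K(w,2\log u)\setminus K(w,1)$. So (4), with $j=2i+1$, also describes the starting points from which the stopped flow ends in $K(w,1)$.

For a global minimum and fixed $j$, (4) gives $R(B_T(w_*))^2=(1+o(1))(\log\log H)/H$, where $H\to\infty$ after $\Lambda\to\infty$. Per weight, the global minimum thus becomes harder to find as layers are added. With the parameter count $N_e$ fixed as in [3], however, $\Lambda\approx\sqrt{N_e/H}$, and the logarithm of the success probability is $-\frac12\sqrt{N_e/H}\log H$ to leading order. In this regime depth does help, as [3] argues, and it does so by lowering the dimension.

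In summary, for low-lying minima of very deep models the Hessian predicts a squared radius close to $1/(uH)$. The set captured by gradient flow in polynomial time has squared volume radius close to $2\log u/H$. To leading order, lower minima are narrower at the bottom and yet attract more starting points, as in atomic clusters. We have not proved the upper bound in (4) for $T=\infty$. Moreover, $E_0$ grows only like $\sqrt{\log H}$, so Theorems 2 and 3 require depths far beyond numerical reach. Whether the same ordering holds for every $H\ge3$, as the numerical work of [11] suggests, remains open.
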